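# How Fast Must the Inner Loop Be? Pressure, Topology, and the Almost Global Stability of Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C^\infty$ cascades with bounded trajectories, almost globally asymptotically stable subsystems, and a hyperbolic inner equilibrium. We ask how fast the inner subsystem must converge when the unforced outer subsystem may have arbitrary chain recurrence. We prove that the cascade is almost globally asymptotically stable if the inner rate exceeds a topological pressure (entropy plus volume contraction along a center bundle) on every compact, connected, internally chain recurrent set outside the outer basin. When the outer state space is a surface, a bound on the divergence at equilibria suffices. We also determine the outer state spaces on which no rate condition is ever needed: they are exactly those that embed in the two-sphere. On every other manifold we construct an outer subsystem, whose nonwandering points are hyperbolic equilibria, for which our threshold is exact.

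## I. Introduction

This paper concerns the cascade
$$\dot x=f(x,y),\qquad \dot y=g(y), \tag{1}$$
where $x\in X$ and $y\in Y$. Here $X$ and $Y$ are connected, complete Riemannian manifolds of positive dimension without boundary, and all data are $C^\infty$. Given an equilibrium $0_Y$ of the inner subsystem, we write $f_0=f(\cdot,0_Y)$ for the unforced outer subsystem and $h=f-f_0$ for the interconnection term.

Suppose that both subsystems are almost globally asymptotically stable, that $0_Y$ is hyperbolic, and that trajectories are bounded. Welde, Kvalheim, and Kumar [1] proved that (1) is then almost globally asymptotically stable if every chain recurrent point of $f_0$ is a hyperbolic equilibrium. This restriction on recurrence takes the place of a separation of time scales, which suggests a question: *how much speed does a given amount of recurrence demand of the inner loop, and on which manifolds does it never demand any?*

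We give a sufficient rate for every outer subsystem (Theorem 1). We show that every positive rate suffices, for all outer subsystems on $X$, if and only if $X$ embeds in $\mathbb S^2$ (Theorem 2). On every other manifold, there are systems for which our sufficient rate is also necessary (Theorem 3).

### A. Prior Work on Cascades and Vanishing Perturbations

For globally asymptotically stable subsystems, boundedness alone gives global asymptotic stability of the cascade [2, Prop. 4.1]. In the almost global setting, one can assume almost global input to state stability [3], which is verified in [4] for systems with isolated, exponentially unstable equilibria. The theorem of [1] removes this robustness assumption, and [1, Remark 2] indicates an extension to isolated equilibria with an unstable eigenvalue. The multistable theory of [5] allows general invariant sets but forbids cycles among them. More recently, [6] describes attractor lattices of products and fast-slow skew products, and [7] characterizes almost global attractivity through the Perron–Frobenius semigroup.

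It is classical that a vanishing perturbation can drive a solution around a cycle [8]. Conversely, the solution tracks an unperturbed trajectory if the perturbation decays faster than the strongest contraction of the limit flow [9]. Tracking does not by itself control the measure of a basin. Moreover, the rate it requires can exceed ours by an arbitrarily large factor.

Our proof borrows three ideas. Bowen and Ruelle [10] related pressure to the volume remaining near a hyperbolic set. Integrating by parts along unstable disks is Ruelle's method for linear response [11] (see also [12]). The reparametrization theory of Yomdin and Gromov [13]–[15] was used by Kozlovski [16] to bound volume averages of derivatives. Here we integrate by parts along directions that may contract strongly, and we use reparametrization to bound the resulting error on average.

### B. Motivating Example

Fix $a>b>0$ and take two copies of the square $[-1,1]^2$, each carrying the saddle
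$$\dot u=bu,\qquad \dot s=-as. \tag{2}$$
Glue the right edge of each square to the top edge of the other by
$$(1,s)\sim(-s/2,\,1), \tag{3}$$
and let both left edges drain into a sink. This system fits on a torus. Its saddles form a heteroclinic cycle, which is a twisted version of Bowen's example [17].

A trajectory entering the top of one square at $u>0$ enters the next at $-\frac12u^{a/b}<0$, so it turns left and reaches the sink. Now add the inner subsystem $\dot y=-\omega y$. For a suitable interconnection, the transition map becomes
$$u'=y'-\tfrac12u^{a/b},\qquad y'=y\,u^{\omega/b}. \tag{4}$$
If $\omega\le a-b$, the forcing overcomes the twist at every passage, and an open set of trajectories follows the cycle forever. We will show that for $\omega>a-b$, no inner subsystem of that rate and no interconnection can trap a set of positive measure.

Sec. II proves the general criterion. Sec. III estimates the pressure and classifies the state spaces. Sec. IV completes the example, and Secs. V and VI discuss and summarize the results.

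## II. Almost Global Asymptotic Stability

As in [1], an equilibrium is *almost globally asymptotically stable* if it is asymptotically stable and its basin $\mathcal B(\cdot)$ is residual and of full measure. Since the basin is open, full measure implies residuality.

**Definition 1.** The cascade (1) is *admissible* if

1. $0_X$ is almost globally asymptotically stable for $f_0$;
2. $0_Y$ is hyperbolic and almost globally asymptotically stable for $g$;
3. every forward trajectory starting in $X\times\mathcal B(0_Y)$ is bounded.

Its *inner rate* is $\omega=-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}dg(0_Y)\}>0$.

Condition 3 is automatic for compact $X$, and [1, Thm. 2] gives a criterion for it in general. We write $\Psi^t$ for the semiflow of (1) on $X\times\mathcal B(0_Y)$, and $\Theta^t$ for that of $f_0$.

**Definition 2.** An *$(\varepsilon,T)$-chain* is a sequence $x_0,\dots,x_n$, $n\geq1$, with $\operatorname{dist}(\Theta^{t_i}(x_{i-1}),x_i)<\varepsilon$ for some times $t_i>T$. An *exceptional set* is a nonempty, compact, connected, invariant set $L\subset X\setminus\mathcal B(0_X)$ in which each point is joined to itself by an $(\varepsilon,T)$-chain within $L$, for all $\varepsilon,T>0$.

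**Definition 3.** A *center bundle* over $L$ is a nonzero continuous invariant subbundle $E^c\subset T_LX$ having a continuous invariant complement $E^s$ such that, for some $C,\kappa>0$,
$$\|d\Theta^t|_{E^s_x}\|\cdot\max\big\{1,\ \|(d\Theta^t|_{E^c_x})^{-1}\|\big\}\le Ce^{-\kappa t}\qquad(x\in L,\ t\ge0).$$
We allow $E^s=0$, so $T_LX$ is always a center bundle.

**Definition 4.** The *pressure* of $L$ is $P(L)=\inf_{E^c}P(L,E^c)$, where
$$P(L,E^c)=\sup_\mu\Big\{\operatorname{ent}(\mu)-\int\log\big|\det d\Theta^1|_{E^c}\big|\,d\mu\Big\}. \tag{5}$$
Here $\mu$ ranges over the ergodic invariant probability measures on $L$, and $\operatorname{ent}(\mu)$ is the entropy of $\Theta^1$. For $E^c=T_LX$, the integral equals $\int\operatorname{div}f_0\,d\mu$.

We rely on two known results.

**Fact 1** (Mischaikow, Smith, and Thieme [18]). *For a trajectory of an admissible cascade starting in $X\times\mathcal B(0_Y)$, the limit set of $x(t)$ is nonempty, compact, connected, and $\Theta$-invariant. Each of its points is chain recurrent for the restriction of $\Theta$ to it.*

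**Fact 2** (Yomdin and Gromov [13], [14]; see also [15]). *Let $G$ be a $C^\infty$ self-map of a Riemannian manifold, let $\Lambda$ be a compact subset, and let $\eta>0$. There is $\varepsilon>0$ such that each smooth compact $k$-disk $D$ admits a constant $C$ with the following property. If $z,G(z),\dots,G^n(z)\in\Lambda$, then*
$$\{z'\in D:\operatorname{dist}(G^j(z'),G^j(z))\le\varepsilon\ \text{ for }0\le j\le n\}$$
*is covered by the images of at most $Ce^{\eta n}$ maps $\sigma:[0,1]^k\to D$ of class $C^1$ with $\|d(G^j\circ\sigma)\|\le1$ for $0\le j\le n$.*

Fact 2 is usually stated on closed manifolds. The form above follows by extending $G$ from a neighborhood of $\Lambda$ and subdividing the cubes a fixed number of times.

### A. Main Results

**Theorem 1** (Pressure Criterion). *Consider an admissible cascade with inner rate $\omega$. If $P(L)<\omega$ for every exceptional set $L$, then $(0_X,0_Y)$ is almost globally asymptotically stable.*

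*Proof.* Local asymptotic stability passes to cascades [2], so only attractivity needs proof. The idea is to switch the forcing off at time $n$, which leaves no trapped volume, and to bound the effect of postponing the switch. We proceed in five steps.

**Step 1.** *It suffices to find, for each exceptional set $L$, neighborhoods $U'$ of $L$ and $V$ of $0_Y$ such that*
$$\mathcal T=\{(x_0,y_0)\in X\times V:\ x(j)\in U'\text{ for }j=0,1,2,\dots\}$$
*has measure zero.*

In that case the initial conditions in $X\times\mathcal B(0_Y)$ for which $x(t)$ eventually stays in $U'$ lie in the null set $\bigcup_n(\Psi^n)^{-1}(\mathcal T)$. Shrink each $U'$ to a finite union of members of a fixed countable base. Then only countably many sets $U'$ occur.

Now consider the limit set in Fact 1. If it meets $\mathcal B(0_X)$, then it contains $0_X$, and the trajectory converges to $(0_X,0_Y)$ by local asymptotic stability. Otherwise it is exceptional, and $x(t)$ eventually stays in one of the sets $U'$. As $X\times\mathcal B(0_Y)$ has full measure, the claim follows. ▼

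Fix $L$ and a center bundle $E^c$, of rank $k$, with $P:=P(L,E^c)<\omega$. Rescaling time multiplies $P$ and $\omega$ by the same factor. We may therefore assume, with $F=\Theta^1$, that three quantities are at most $1/4$ on $L$: the norm $\|dF|_{E^s}\|$, the product $\|dF|_{E^s}\|\,\|(dF|_{E^c})^{-1}\|$, and the norm of the derivative at $E^c$ of the map that $dF$ induces on $k$-planes. Choose $\eta,\omega'>0$ with
$$P+3\eta<\omega'<\omega,$$
and put $\psi=-\log|\det dF|_{E^c}|$ and $\psi_q=\sum_{j<q}\psi\circ F^j$.

For $\lambda\in[0,1]$, let $F_y^\lambda$ be the time-one map of $\dot x=f_0(x)+\lambda h(x,y(t))$ with $y(0)=y$. For $y$ near $0_Y$ it is defined on a fixed neighborhood of $L$ and is smooth in all arguments. It equals $F$ if $\lambda=0$ or $y=0_Y$.

Extend the splitting continuously near $L$, and for $0<\alpha<1$ define the cones
$$\mathcal C^c=\{|v^s|\le\alpha|v^c|\},\qquad \mathcal C^s=\{|v^c|\le\alpha|v^s|\}.$$

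**Step 2.** *There are $\alpha,\varepsilon>0$, a compact neighborhood $U\not\ni0_X$ of $L$, and a compact forward invariant neighborhood $V\subset\mathcal B(0_Y)$ of $0_Y$ with the following properties. Fact 2 holds with this $\varepsilon$ for $\Psi^1$ and $\Lambda=U\times V$. For every $G=F^\lambda_y$ with $y\in V$, and every $x\in U\cap G^{-1}(U)$:*

*(a) $dG(\mathcal C^c_x)\subset\mathcal C^c_{G(x)}$.*

*(b) If $dG(v)\in\mathcal C^s_{G(x)}$, then $v\in\mathcal C^s_x$ and $|dG(v)|\le|v|/2$.*

*(c) The map induced by $dG_x$ on $k$-planes has derivative of norm at most $1/2$ at each $k$-plane $E\subset\mathcal C^c_x$.*

*(d) For such $E$, and for $z\in L$ within $\varepsilon$ of $x$, we have $-\log|\det dG|_E|\le\psi(z)+\eta$.*

*Moreover, there are an integer $q\ge1$ and a finite set $\mathcal Z\subset L$ such that:*

*(e) $\sum_{z\in\mathcal Z}e^{\psi_q(z)}\le e^{(P+\eta)q}$.*

*(f) Any sequence of at most $q$ points of $U$, generated by such maps $G$, stays within $\varepsilon/2$ of the $F$-orbit of some $z\in\mathcal Z$.*

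First obtain $\varepsilon$ from Fact 2 for some compact neighborhood of $L\times\{0_Y\}$. Its conclusion persists when $\varepsilon$ and the neighborhood shrink. For small $\alpha$ and $\varepsilon$, properties (a)–(d) hold with a margin when $G=F$ and $x\in L$. By continuity they hold for small $U$ and $V$.

By the variational principle [19, Ch. 9], $P$ is the topological pressure of $\psi$ for $F|_L$. (Averaging along the flow shows that flow-invariant measures suffice.) Hence for large $q$ there is a $(q,\varepsilon/4)$-spanning subset $\mathcal Z$ of $L$ satisfying (e). With $q$ fixed, shrinking $U$ and $V$ once more gives (f). ▼

Fix $y_0\in V$, and write $\Psi^n(x,y_0)=(\Phi^n(x),y_n)$. Fix a smooth compact $k$-disk $D\subset\operatorname{int}U$ whose tangent planes lie in $\mathcal C^c$, and let $m_D$ be its volume measure. Define
$$D_n=\{x\in D:\Phi^j(x)\in U\text{ for }0\le j\le n\},$$
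$$K_n(x)=\sum_{j=0}^n\big\|d\Phi^j\circ(d\Phi^n|_{T_xD})^{-1}\big\|\ \ge\ 1.$$
From now on, constants $C$ may depend on the fixed data, but not on the times $n$ and $N$.

**Step 3.** *The backward expansion satisfies the averaged bound*
$$\int_{D_n}K_n\,dm_D\le C(n+1)e^{(P+3\eta)n}. \tag{6}$$

For $x\in D_n$, cut the sequence $x,\Phi^1(x),\dots,\Phi^n(x)$ into $r=\lceil(n+1)/q\rceil$ consecutive blocks of length $q$, the last possibly shorter. By (f), these blocks follow the orbits of points $z_1,\dots,z_r\in\mathcal Z$ to within $\varepsilon/2$. Let $B\subset D_n$ be the closed set of points following a given list $(z_1,\dots,z_r)$. Writing $J_n=|\det d\Phi^n|_{TD}|$, we obtain from (a) and (d) that
$$\sup_BJ_n^{-1}\le Ce^{\eta n}\prod_{i=1}^re^{\psi_q(z_i)}. \tag{7}$$

Any two points of $B$ stay within $\varepsilon$ of each other up to time $n$. Fact 2, applied to $D\times\{y_0\}$, thus covers $B$ by at most $Ce^{\eta n}$ maps $\sigma$ for which $A_j=d(\Phi^j\circ\sigma)$ satisfies $\|A_j\|\le1$ for $j\le n$.

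Where $A_0$ is invertible, the $j$th term of $K_n\circ\sigma$ equals $\|A_jA_n^{-1}\|$. All singular values of $A_n$ are at most one, so
$$\|A_jA_n^{-1}\|\le|\det A_n|^{-1}=(J_n\circ\sigma)^{-1}|\det A_0|^{-1}.$$
By the area formula, each $\sigma$ contributes at most $(n+1)\sup_BJ_n^{-1}$ to $\int_BK_n\,dm_D$. Summing over $\sigma$ and over all lists, and using (7) and (e), gives (6). ▼

Choose a smooth $\chi:X\to[0,1]$, supported in $\operatorname{int}U$ and equal to one on an open neighborhood $U'$ of $L$. This choice is independent of $y_0$ and $D$. Let $\rho\ge0$ be smooth with compact support in the interior of $D$. For $n\le N$, define the surviving mass
$$Z_{n,N}=\int_D\rho(x_0)\prod_{j=1}^N\chi(x_j)\,dm_D(x_0),$$
where $x_j=\Phi^j(x_0)$ for $j\le n$ and $x_j=F^{j-n}(x_n)$ for $j>n$.

**Step 4.** *For all $n<N$,*
$$|Z_{n+1,N}-Z_{n,N}|\le Ce^{-\omega'n}\int_{D_n}K_n\,dm_D. \tag{8}$$

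We interpolate by setting $x_{j+1}=G_j(x_j)$, where
$$G_j=F^1_{y_j}\ \ (j<n),\qquad G_n=F^\lambda_{y_n},\qquad G_j=F\ \ (j>n).$$
The values $\lambda=0$ and $\lambda=1$ give $Z_{n,N}$ and $Z_{n+1,N}$. Put $\delta=e^{-\omega'n}$. Since $\operatorname{dist}(y_n,0_Y)\le C\delta$, the $C^1$ norm of $\partial_\lambda G_n$ on $U$ is at most $C\delta$.

Write $\chi$ as a fixed finite sum of smooth functions $\chi_i\ge0$. We require each $\chi_i$ to be supported in an open set $O_i\subset U$ carrying a submersion $\pi_i:O_i\to\mathbb R^k$ with $\ker d\pi_i\subset\mathcal C^s$. Let $w(\lambda,x_0)$ be the integrand with its last factor $\chi(x_N)$ replaced by $\chi_i(x_N)$. It suffices to estimate $\frac d{d\lambda}\int w\,dm_D$.

Near the support of $w$, all $x_j$ lie in $U$, so in particular $x_0\in D_n$. By (a), the planes $E_0=T_{x_0}D$ and $E_{j+1}=dG_j(E_j)$ lie in $\mathcal C^c$. Thus $H=\pi_i(x_N)$ is a local diffeomorphism in $x_0$. There is therefore a unique smooth vector field
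$$\Xi=\partial_\lambda+\xi,\qquad \xi\text{ tangent to }D,\qquad \Xi H=0.$$
The Jacobian $J=|\det\partial_{x_0}H|$ then satisfies $\partial_\lambda J+\operatorname{div}_D(J\xi)=0$, that is, $\operatorname{div}_D\xi=-\Xi\log J$. Since $\int_D\operatorname{div}_D(w\xi)\,dm_D=0$, we obtain
$$\frac d{d\lambda}\int_Dw\,dm_D=\int_D\big(\Xi w-w\,\Xi\log J\big)\,dm_D. \tag{9}$$

We first estimate the displacements $v_j=\Xi x_j\in T_{x_j}X$. They satisfy
$$v_j=d\Phi^j(\xi)\ \ (j\le n),\qquad v_{n+1}=dG_n(v_n)+\partial_\lambda G_n,\qquad v_{j+1}=dF(v_j)\ \ (j>n).$$
Because $v_N\in\ker d\pi_i$, property (b) gives $v_j\in\mathcal C^s$ and $|v_j|\le2^{n+1-j}|v_{n+1}|$ for $j>n$. On the other hand, $dG_n(v_n)\in\mathcal C^c$. The two cones are uniformly transverse, so $|v_{n+1}|+|v_n|\le C\delta$. By the definition of $K_n$,
$$\sum_{j=0}^N|v_j|\le C\delta K_n(x_0). \tag{10}$$

Next we estimate the rotation of the planes. Let $e_j$ be the norm of the vertical part of $\Xi E_j$ in the Grassmann bundle, with respect to the Levi-Civita connection. Smoothness of $D$ gives $e_0\le C|v_0|$. Property (c) and the uniform $C^2$ bounds on the $G_j$ give
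$$e_{j+1}\le\tfrac12e_j+C|v_j|+C\delta\,\mathbf 1_{\{j=n\}}.$$
Summing and using (10) yields $\sum_{j=0}^Ne_j\le C\delta K_n$.

Finally,
$$\log J=\sum_{j<N}\log\big|\det dG_j|_{E_j}\big|+\log\big|\det d\pi_i|_{E_N}\big|.$$
On the support of $w$, each term has uniformly bounded derivative in $(x_j,E_j)$. Only the $n$th term depends explicitly on $\lambda$, and that derivative is $O(\delta)$. Hence $|\Xi\log J|\le C\delta K_n$. As $0\le\chi\le1$, we also have $|w|\le C$ and $|\Xi w|\le C\sum_j|v_j|$. Substituting into (9), integrating in $\lambda$, and summing over $i$ proves (8). ▼

**Step 5.** *The set $\mathcal T$ has measure zero.*

By (6) and (8), there are numbers $\tau_n\to0$, independent of $N$, such that $Z_{N,N}\le Z_{n,N}+\tau_n$. For the slice $\mathcal T_{y_0}=\{x:(x,y_0)\in\mathcal T\}$, this gives
$$\int_{D\cap\mathcal T_{y_0}}\rho\,dm_D\le Z_{N,N}\le Z_{n,N}+\tau_n. \tag{11}$$

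The set $\mathcal N=\bigcup_n(\Phi^n)^{-1}(X\setminus\mathcal B(0_X))$ is null in $X$. Suppose that $m_D(D\cap\mathcal N)=0$. Since $0_X\notin U$, dominated convergence gives $Z_{n,N}\to0$ as $N\to\infty$ for each $n$. Letting $N\to\infty$ and then $n\to\infty$ in (11), for arbitrary $\rho$, shows that $m_D(D\cap\mathcal T_{y_0})=0$.

Each point of $U'$ has a coordinate neighborhood foliated by parallel disks tangent to $\mathcal C^c$. By Fubini's theorem, almost all of these disks satisfy $m_D(D\cap\mathcal N)=0$. Two more applications of that theorem show that $\mathcal T_{y_0}$, and then $\mathcal T$, are null. ∎

**Remark 1.** Hyperbolicity of $0_Y$ cannot be omitted, even on the circle. For
$$\dot\theta=-(1+\cos\theta-y^2)\sin\theta,\qquad\dot y=-y^3/2,$$
both subsystems are almost globally asymptotically stable and the only exceptional set has zero pressure. Nevertheless, the open set $\{2|\theta-\pi|<y<1\}$ is forward invariant.

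**Corollary 1** (Upper Triangular System). *Consider $\dot x_i=f_i(x_i,\dots,x_n)$, $i=1,\dots,n$, with all forward trajectories bounded. Suppose each unforced system $\dot x_i=f_i(x_i,0_{i+1},\dots,0_n)$ has a hyperbolic, almost globally asymptotically stable equilibrium $0_i$ of rate $\omega_i$. Suppose also that for $i<n$ its exceptional sets have pressure less than $\min_{j>i}\omega_j$. Then $(0_1,\dots,0_n)$ is almost globally asymptotically stable and locally exponentially stable.*

*Proof.* The linearization of the subsystem $(x_{i+1},\dots,x_n)$ is block triangular, so its rate is $\min_{j>i}\omega_j$. Apply Theorem 1 for $i=n-1,\dots,1$. ∎

## III. The Pressure Hypothesis

Throughout this section, $f_0$ is the unforced outer subsystem of an admissible cascade.

### A. Bounds on the Pressure

**Proposition 1.** *Let $E^c$ be a center bundle over an exceptional set $L$.*

*(i) If no ergodic measure on $L$ has a negative Lyapunov exponent along $E^c$, then $P(L)\le0$.*

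*(ii) If $E^c$ has rank at most two, then*
$$P(L)\le\max\Big(\{0\}\cup\big\{-\operatorname{tr}\big(df_0(p)|_{E^c_p}\big):p\in L,\ f_0(p)=0\big\}\Big).$$

*Proof.* The integral in (5) is the sum of the exponents along $E^c$, and all exponents along $E^s$ are negative. By Ruelle's inequality [20], $\operatorname{ent}(\mu)$ is at most the sum of the positive exponents. So a measure with no negative center exponent contributes at most zero to (5). This proves (i).

For (ii), the point mass at an equilibrium $p$ contributes $-\operatorname{tr}(df_0(p)|_{E^c_p})$. Any other ergodic measure has exponent zero in the direction $f_0$, and this must be a center exponent. If it also had a negative center exponent, then all exponents but one would be negative. By the stable manifold theorem for invariant measures [21], some point of $L$ would have a stable manifold of codimension one, transverse to $f_0$. Flowing this manifold would give an open set of trajectories converging to $L$, contradicting the density of $\mathcal B(0_X)$. ∎

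**Remark 2.** Part (i) covers every equilibrium and periodic orbit, however degenerate, and every uniformly hyperbolic set. In each case take $E^s$ to be the full exponentially stable bundle. (Its complement is nonzero because $L$ is not a sink.) In particular, Theorem 1 contains the almost global conclusion of [1, Thm. 1].

Part (i) also covers continua of equilibria, as in the attitude dynamics $\dot R=-c(R)R(R-R^\top)$ on $SO(3)$. Here $c\ge0$ may be any smooth gain that is positive off the half-turns. The rotation angle obeys $\dot\vartheta=-2c\sin\vartheta$, and the eigenvalues at a half-turn are $0,0,2c$.

Theorem 1, Remark 2, and part (ii) give a simple test on surfaces.

**Corollary 2** (Surfaces). *An admissible cascade with $\dim X=2$ and inner rate $\omega$ is almost globally asymptotically stable if $\operatorname{div}f_0(p)>-\omega$ at every equilibrium $p$ that lies in an exceptional set with more than one point.*

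### B. State Spaces That Need No Rate Condition

**Theorem 2** (Classification of Outer State Spaces). *Every admissible cascade with outer state space $X$ is almost globally asymptotically stable if and only if $X$ embeds in $\mathbb S^2$, that is, $X$ is diffeomorphic to $\mathbb R$, to $\mathbb S^1$, or to a connected open subset of $\mathbb S^2$.*

The list includes $\mathbb S^2$ itself and the cylinder $T\mathbb S^1$, the outer state space of the example in [1].

*Proof.* Necessity follows from Theorem 3 below. For sufficiency, we show that $P(L)\le0$ for every exceptional set $L$. By Remark 2 we may assume that $L$ has more than one point. Since $L$ is connected and null, this rules out $\dim X=1$, so $X$ is open in $\mathbb S^2$.

**Step 1.** *Every point of $L$ is an equilibrium.*

Suppose $z\in L$ and $f_0(z)\ne0$. The basin is dense and invariant, so there is an arc $I$ transverse to $f_0$, with $z$ in its interior and both endpoints in $\mathcal B(0_X)$. The basin is also open and connected, so it contains an arc $\gamma$ joining these endpoints.

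Keep only the part of $\gamma$ between its last visit to the half of $I\setminus\{z\}$ where it starts and its next visit to the other half. Shorten $I$ accordingly. Then $I\cup\gamma$ is a Jordan curve that meets $L$ only in the interior of $I$.

Let $W$ be the component of $\mathbb S^2\setminus(I\cup\gamma)$ into which $f_0$ points along $I$. A trajectory in $L$ can cross the curve only into $W$, so
$$\Theta^t(L\cap\overline W)\subset L\cap W\qquad(t>0).$$
For $t\ge1$ these images lie in the compact subset $\Theta^1(L\cap\overline W)$ of $W$. Hence, for small $\varepsilon$, an $(\varepsilon,1)$-chain in $L$ starting at $z$ has all its later points in $W$. It cannot return to $z$, a contradiction. ▼

**Step 2.** *We have $\operatorname{div}f_0\ge0$ on $L$.*

Each $p\in L$ is a nonisolated equilibrium, so the eigenvalues of $df_0(p)$ are $0$ and $\operatorname{div}f_0(p)$. Suppose the latter is negative. By the reduction principle [22, Sec. 5.1], the flow near $p$ is topologically equivalent to the product of $\dot s=-s$ with the flow on a one-dimensional center manifold. On that manifold, $p$ and a nearby equilibrium bound an invariant segment. Thus an open set of trajectories stays near $p$ forever, contradicting the density of $\mathcal B(0_X)$. ▼

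Proposition 1(ii) now gives $P(L)\le0$, and Theorem 1 applies. ∎

## IV. Application of the Results

We return to the motivating example and realize it on every remaining manifold.

**Theorem 3** (Exact Threshold). *Suppose $X$ does not embed in $\mathbb S^2$, and let $\omega_*>0$. There is a smooth, almost globally asymptotically stable vector field $f_0$ on $X$ with the following properties.*

*(i) Every nonwandering point is a hyperbolic equilibrium, and every trajectory converges to an equilibrium.*

*(ii) Every admissible cascade with unforced outer subsystem $f_0$ and inner rate $\omega>\omega_*$ is almost globally asymptotically stable.*

*(iii) For each $0<\omega\le\omega_*$, there is an admissible cascade*
$$\dot x=f_0(x)+y\,\tilde h(x),\qquad\dot y=-\omega y,\qquad y\in\mathbb R,$$
*for which the basin of $(0_X,0)$ misses a nonempty open set.*

*Proof.* Choose $a>b>0$ with $a-b=\omega_*$, and let $d=\dim X$.

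**Step 1.** *Construction of $f_0$.*

For $\ell\in\{2,3\}$, take squares $Q_i$, $i\in\mathbb Z/\ell$, carrying (2), and a closed disk $\Delta$ carrying a radial linear sink $0_X$. Glue $Q_i$ to $Q_{i+1}$ by (3), and glue the left edges to disjoint arcs of $\partial\Delta$. Flow box coordinates across the seams make the vector field smooth.

The field points strictly inward along every free edge. Near each corner, in flow box coordinates, the surface is the region downstream of the graph of a piecewise smooth function. Smoothing these graphs near the corners gives a compact surface $S$ with the field strictly inward on $\partial S$.

Each gluing (3) reverses the orientation $du\wedge ds$, which determines the topology:

- For $\ell=2$, the squares form an annulus with one left edge on each boundary circle. Attaching $\Delta$ orientably makes $S$ a torus with one hole.
- For $\ell=3$, they form a Möbius band. View it in $\mathbb{RP}^2$ and attach $\Delta$ within the complementary disk. Then $S$ is a projective plane with three holes, which embeds in a Möbius band.

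A surface that does not embed in $\mathbb S^2$ contains a one-holed torus or a Möbius band [23]. So if $d=2$, one of the two models embeds in $X$, and we call it $M_0$.

If $d\ge3$, take $\ell=2$ and let $M_0$ be the product of $S$ with a closed $(d-2)$-ball, with corners rounded. It embeds in a coordinate ball of $X$. On the second factor put $\dot\zeta=-c\zeta$, with $c$ so large that $TS$ is a center bundle over every compact invariant subset of $S\times\{0\}$.

In both cases, extend the field to $X$ by Proposition 2 in the Appendix. ▼

**Step 2.** *The field $f_0$ is almost globally asymptotically stable and satisfies (i) and (ii).*

Consider a trajectory in $S$ crossing a right edge at height $s$. If $s=0$, it converges to the next saddle. If $s>0$, it enters the next square with $u<0$ and goes to $\Delta$. If $s<0$, it crosses the next right edge at positive height and then goes to $\Delta$.

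Hence every trajectory in $S$ converges to the sink unless it lies on the stable curve of a saddle, and no trajectory crosses the same right edge twice. Points on the connections between saddles are therefore wandering. The other stable branches come from $\partial S$, so their points are wandering too, as are all points of the basin other than $0_X$. Together with $\zeta\to0$ and Proposition 2, this proves (i) and almost global asymptotic stability.

An exceptional set is either a single equilibrium outside $M_0$ or a subset of the heteroclinic cycle. By Remark 2 and Proposition 1(ii), its pressure is at most $a-b=\omega_*$. Theorem 1 gives (ii). ▼

**Step 3.** *Property (iii) holds.*

Choose a smooth $\beta\ge0$, supported in $(1/2,1)$, with
$$\int_0^\infty e^{-(a-\omega)r}\beta(e^{-br})\,dr=2.$$
In each square let $\tilde h$ be $-\beta(u)\,\partial_s$ times a cutoff that equals one for $|s|\le1/2$ and small $\zeta$. Choose the cutoff so that $\tilde h$ is supported in $\operatorname{int}M_0$, away from the seams. The compact sets $M_j$ of Proposition 2 remain forward invariant, so the cascade is admissible.

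Let a trajectory enter the top of a square with $\zeta$ small and
$$0<u<y<\delta_0, \tag{12}$$
where $\delta_0>0$ is small. It reaches the right edge after time $T=b^{-1}\log(1/u)$, when the inner state is $y'=yu^{\omega/b}$. While $\beta\ne0$ we have $|s|\le(2u)^{a/b}+Cy<1/2$, so the cutoff equals one. Variation of constants gives
$$s(T)=u^{a/b}-\int_0^Te^{-a(T-t)}\,ye^{-\omega t}\,\beta(ue^{bt})\,dt=u^{a/b}-2y'.$$
By (3), the transition map is exactly (4). Since $\omega\le a-b$,
$$u^{a/b}\le u^{\omega/b}\,u<y',$$
and so $y'/2<u'<y'<\delta_0$. Thus (12) holds again at the next square, and the trajectory never enters $\Delta$. The set (12) is open in a cross-section, so its forward flow contains an open set disjoint from the basin. ∎

## V. Discussion

The example separates two possible meanings of a fast inner loop. Comparison with the strongest contraction of the outer flow, as in [9], would require $\omega>a$. The true condition is $\omega>a-b$, and the ratio of these thresholds is unbounded. The gain comes from Step 3 of Theorem 1, which averages the backward expansion over initial conditions.

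The example also shows that "chain recurrent" cannot be weakened to "nonwandering" in [1, Thm. 1] on any manifold that does not embed in $\mathbb S^2$. On the manifolds that do embed, the hypothesis can be deleted altogether, apart from the hyperbolicity of $0_X$ needed for local exponential stability.

Our results have three limitations. First, Fact 2 uses infinite differentiability. Second, the pressure bound is exact for the systems of Theorem 3, but we do not claim that it is necessary for every outer subsystem. Third, those systems have zero entropy, so they leave open whether the entropy term in (5) can be reduced when the center bundle has rank three or more.

## VI. Conclusion

For admissible cascades, the gradient-like hypothesis can be replaced by a comparison between the inner rate and the pressure of the exceptional sets. The comparison is automatic when the outer state space embeds in the two-sphere, and on other surfaces it can be checked from the divergence at equilibria. On every manifold that does not embed in the sphere, any prescribed positive number is the exact critical inner rate of some outer subsystem.

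## References

[1] J. Welde, M. D. Kvalheim, and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535, 2023.

[2] R. Sepulchre, M. Janković, and P. V. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.

[3] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[5] P. Forni and D. Angeli, "Input-to-state stability for cascade systems with multiple invariant sets," *Systems Control Lett.*, vol. 98, 2016.

[6] W. D. Kalies and T. Wehbe, "Compositionality of global dynamics in product and skew-product systems," arXiv:2606.30925, 2026.

[7] P. Lorenzetti and G. Weiss, "The strong stability of the Perron-Frobenius semigroup and almost global attractivity," arXiv:2607.07331, 2026.

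[8] H. R. Thieme, "Asymptotically autonomous differential equations in the plane," *Rocky Mountain J. Math.*, vol. 24, 1994.

[9] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8, 1996.

[10] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.*, vol. 29, 1975.

[11] D. Ruelle, "Differentiation of SRB states," *Comm. Math. Phys.*, vol. 187, 1997.

[12] A. Ni and Y. Tong, "Recursive divergence formulas for perturbing unstable transfer operators and physical measures," arXiv:2108.13863.

[13] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[14] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, no. 145–146, 1987.

[15] J. Buzzi, "Intrinsic ergodicity of smooth interval maps," *Israel J. Math.*, vol. 100, 1997.

[16] O. S. Kozlovski, "An integral formula for topological entropy of $C^\infty$ maps," *Ergodic Theory Dynam. Systems*, vol. 18, 1998.

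[17] F. Takens, "Heteroclinic attractors: time averages and moduli of topological conjugacy," *Bol. Soc. Brasil. Mat.*, vol. 25, 1994.

[18] K. Mischaikow, H. Smith, and H. R. Thieme, "Asymptotically autonomous semiflows: chain recurrence and Lyapunov functions," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[19] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[20] D. Ruelle, "An inequality for the entropy of differentiable maps," *Bol. Soc. Brasil. Mat.*, vol. 9, 1978.

[21] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.

[22] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed. Springer, 2004.

[23] I. Richards, "On the classification of noncompact surfaces," *Trans. Amer. Math. Soc.*, vol. 106, 1963.

[24] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

## Appendix: Extension from a Trapping Region

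The following consequence of standard Morse theory was used in Sec. IV.

**Proposition 2.** *Let $M_0\subset X$ be a compact connected domain with nonempty smooth boundary, carrying a smooth vector field that points strictly inward on $\partial M_0$. The field extends smoothly to $X$ so that:*

1. *$X$ is exhausted by compact domains $M_j\supset M_0$ on whose boundaries the field points strictly inward;*
2. *outside $M_0$, the only chain recurrent points are unstable hyperbolic equilibria;*
3. *every trajectory enters $M_0$ or converges to one of these equilibria, and almost every trajectory enters $M_0$.*

*Proof.* Exhaust $X$ by compact connected smooth domains with $M_j\subset\operatorname{int}M_{j+1}$, stopping at $M_1=X$ if $X$ is compact. By connectedness, every component of $W_j=M_{j+1}\setminus\operatorname{int}M_j$ meets $\partial M_j$, so $H_0(W_j,\partial M_j)=0$.

By [24, Thm. 8.1], there is then a Morse function $\phi_j:W_j\to[0,1]$ with no critical points of index zero, such that $\phi_j^{-1}(0)=\partial M_j$ and $\phi_j^{-1}(1)=\partial M_{j+1}$ are regular level sets.

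Suppose the field is already defined on $M_j$. Any smooth extension strictly decreases $\phi_j$ in a thin outer collar of $\partial M_j$. Interpolate convexly in that collar to $-\operatorname{grad}\phi_j$, and use the latter on the rest of $W_j$. Induction gives property 1.

A chain with small jumps cannot leave any $M_j$, and within $W_j$ the function $\phi_j$ strictly decreases away from finitely many unstable hyperbolic equilibria. This gives property 2 and the first part of property 3. The stable manifolds of these countably many equilibria have positive codimension, so their union is null. ∎
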